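# Spurious Features can Always be Removed in a Safe Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting one spurious feature from an overparameterized model can make it lean harder on the others. In the linear model of Khani and Liang, deleting all spurious features never increases the robust error, but deleting only some can increase it without bound. We show that the features can always be deleted one at a time, with ordinary retraining, so that reliance on the remaining ones never exceeds 24 times any of its earlier values. The constant does not depend on the number of features, the sample size, or the correlations. The same order controls the robust error of every group. A safe order can be unique, and an exactly monotone order need not exist. Two natural greedy rules lose exponential factors, and no constant is possible for orders chosen without the labels or for maximum-margin classification.

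## 1 Introduction

A model that exploits one spurious feature usually has access to several, and suppressing one can strengthen another. Li et al. (2023) document this effect in image classifiers and call it the Whac-A-Mole dilemma. Khani and Liang (2021) had already found it in noiseless linear regression, where core features $z$ determine both the target and every spurious feature.

Khani and Liang also prove that a model without the spurious feature has robust error no larger than a model that uses it. With several spurious features, the end of the removal process is therefore at least as robust as its start. Their results do not bound what happens in between, although these intermediate models are the ones in use whenever features are retired gradually.

| Features removed | Weights on $(s_1,s_2)$ | Robust error at $z=[0,1]$, for $\alpha=10$ |
|---|---|---|
| none | $(1,\alpha)/(2+\alpha^2)$ | 1.17 |
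| $s_1$ | $(0,\alpha)/(1+\alpha^2)$ | 0.99 |
| $s_2$ | $(1/2,\,0)$ | 25.25 |
| both | $(0,0)$ | 0 |

**Table 1.** Here $\|z\|_2\le1$, $y=z_1$, $s_1=z_1+\alpha z_2$ and $s_2=\alpha z_1+z_2$. The only training point is $z=[1,0]$.

Table 1 shows that the order matters. The full model relies mostly on $s_2$, yet removing $s_2$ first multiplies the robust error by about $\alpha^2/4$. Removing $s_1$ first is harmless. With $k$ features every removal changes all remaining weights, and small losses could compound. We therefore ask: *can the spurious features always be removed in some order that never makes the model much less robust?*

We prove that they can, with a loss bounded by an absolute constant (Proposition 1 and Corollary 1). Behind this is a general fact about least squares. The regressors of any full-rank regression can be ordered so that every nested fit has $\ell_1$ norm at most 24 times that of the full fit. The subset-selection bounds we know of all grow with $k$ (Section 5).

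We then show that simpler ways of choosing the order fail (Proposition 2). Even trying every removal and keeping the least reliant model can increase reliance exponentially.

## 2 Setup

We use the model of Khani and Liang. The core features $z\in\mathbb R^d$ satisfy $\|z\|_2\le\gamma$. The target is $y=\theta^{\star\top}z$, and the spurious features are $s_i=\beta_i^\top z$ with $\beta_i\ne0$, for $i\in[k]$. Thus $s_i$ ranges over $[-r_i,r_i]$, where $r_i=\gamma\|\beta_i\|_2$ is its *radius*.

The training data are $Z\in\mathbb R^{n\times d}$, of rank $n<d$, together with $S\in\mathbb R^{n\times k}$ and $Y\in\mathbb R^n$. The model that keeps the spurious features in $A\subseteq[k]$ is

$$
(\theta^A,w^A)=\arg\min\left\{\|\theta\|_2^2+\|w\|_2^2:\ Z\theta+Sw=Y,\ \operatorname{supp}w\subseteq A\right\}.
$$

The **full model** has $A=[k]$, and we write $\hat w=w^{[k]}$. The **core model** has $A=\emptyset$.

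A group is any distribution of $z$. Its robust error is $\operatorname{RobustError}(A)=\mathbb E[\ell_A(z)^2]$, where

$$
\ell_A(z)=\max_{|s_i'|\le r_i}\left|y-z^\top\theta^A-s'^\top w^A\right|
=\left|y-z^\top\theta^A\right|+V(A),
\qquad V(A)=\sum_i r_i|w^A_i|. \tag{1}
$$

We call $V(A)$ the **reliance** of the model. A **removal order** is a chain $[k]=A_0\supset A_1\supset\dots\supset A_k=\emptyset$ that drops one feature at each step.

For fixed $w$, the best $\theta$ is $Z^\top(ZZ^\top)^{-1}(Y-Sw)$. Substituting it turns the objective into a constant plus $\|w-\hat w\|_H^2$, where $\|v\|_H^2=v^\top Hv$ and

$$
H=I+S^\top(ZZ^\top)^{-1}S,\qquad \hat w=H^{-1}S^\top(ZZ^\top)^{-1}Y. \tag{2}
$$

Hence $w^A=P_A\hat w$, where $P_A$ is the $H$-orthogonal projection onto the vectors supported in $A$.

## 3 Is There Always a Safe Order?

The projection $P_A$ contracts the $H$-norm, but it can expand the weighted $\ell_1$ norm in (1) by any factor. Our main result is that a suitable order avoids large expansions at every step.

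**Proposition 1.** *For every positive definite $H$, every $\hat w\in\mathbb R^k$ and all positive radii, there is a removal order with*

$$
V(A_j)\le 24\,V(A_i)\qquad\text{for all }0\le i\le j\le k.
$$

The statement involves only $H$, $\hat w$ and the radii. It therefore also covers noisy labels and noisy or nonlinear spurious features. It covers ridge and kernel regression too, where $ZZ^\top$ in (2) is replaced by a regularized kernel matrix.

### 3.1 How the order is built

After changing signs and units, $\hat w$ is a probability vector and $V$ is the $\ell_1$ norm. The retrained weights jump at each removal and are hard to steer. We steer an auxiliary vector $u\ge0$ instead, starting from $\hat w$, and remove a feature when its coordinate in $u$ reaches zero.

As a scale $\tau$ increases, we maintain three properties:

1. $\|u\|_1\le1$.
2. $\|u-\hat w\|_H=O(\sqrt\tau)$.
3. $\|v\|_1=O(\|v\|_H/\sqrt\tau)$ for all $v$ supported on the remaining features.

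Since $w^A-u=P_A(\hat w-u)$, the scale cancels between the last two properties. The retrained weights thus stay within constant $\ell_1$ distance of $u$.

To increase $\tau$, we decrease a potential made of a quadratic term and a truncated entropy. A violation of the third property at the new scale gives a direction of negative curvature, along which we move. Truncating the entropy keeps its range independent of $k$. A preliminary lasso step ensures that $\|u\|_1$ does not grow from one scale to the next, so losses cannot compound.

In exact arithmetic, the construction visits $O(\log(2k\kappa))$ scales, where $\kappa$ is the condition number of the rescaled $H$. Each scale needs one convex program and $O(k)$ eigenvector computations. At most $k$ runs give Proposition 1. The proof is in Appendix A.

### 3.2 RobustError along the order

**Corollary 1 (One order protects every group).** *In the model of Section 2, the order of Proposition 1 satisfies $\ell_{A_j}(z)\le49\,\ell_{A_i}(z)$ for all $i\le j$ and all $\|z\|_2\le\gamma$. Consequently, for every group,*

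$$
\operatorname{RobustError}(A_j)\le49^2\operatorname{RobustError}(A_i).
$$

The guarantee holds for each individual. Choosing the order requires the training set and the radii, but no group labels or test data.

### 3.3 Other measures of reliance

**Corollary 2 (Sharp growth in every $\ell_p$ norm).** *There is a removal order with $\|w^{A_j}\|_p\le24\,k^{1-1/p}\|\hat w\|_p$ for all $j$ and all $1\le p\le\infty$. There is also an order with $|w_i^{A_j}|\le24\,k\,|\hat w_i|$ for all $i,j$. In neither statement can 24 be replaced by a number below 1, for any $k$ or $p$.*

Among these norms, only $\ell_1$ admits a bound independent of $k$. It is also the norm that appears in the robust error.

## 4 Simpler Rules are not Enough

Two natural rules retrain on every candidate before removing a feature. *Backward elimination* picks the removal that increases the parameter norm least. The *greedy rule* picks the removal that leaves the smallest reliance.

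**Proposition 2.** *In the model of Section 2, the following hold.*

*(a) For all $k\ge2$ and $C\ge1$, there is a dataset with equal weights and equal radii on which exactly one of the $k!$ orders keeps $V\le C\,V([k])$.*

*(b) There are a dataset with $k=4$ and a group for which every possible first removal strictly increases both reliance and robust error.*

*(c) For every $g\in(1,2)$ and every $k$, backward elimination can reach $V\ge g^{k-1}V([k])$. For some absolute $g_0>1$ and every $k=3t+1$, the greedy rule can reach $V\ge g_0^{\,t}\,V([k])$.*

*(d) If $k\ge2$ is a power of two, there are $Z$, $S$ and radii such that every order has some target $\theta^\star$ with $V(A_{k/2})\ge\frac{\sqrt k}{3}V([k])>0$.*

Part (a) rules out random orders. Part (b) shows that the constant in Proposition 1 cannot be 1. The increase in our example is tiny, and $g_0$ is barely above 1. Part (c) shows that such increases nevertheless compound under the greedy rule. Part (d) shows that no bound on the operator norms of the $P_A$ can prove Proposition 1.

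**Classification.** The squared loss also matters. Take two positive examples with core features $\varepsilon e_1$ and $\varepsilon e_2$, and spurious features $(1,\varepsilon)$ and $(\varepsilon,1)$, where $0<\varepsilon\le1/2$. Give the two spurious features equal radii. Minimize $\|\theta\|_2^2+\|w\|_2^2$ subject to both margins being at least 1.

The point $\theta=0$, $w=(1,1)$ is feasible, so the full model has $\|w\|_1\le2$. Without $s_2$, the second constraint reads $\theta_2+w_1\ge1/\varepsilon$. Its minimum-norm solution has $w_1=1/(2\varepsilon)$ and also satisfies the first constraint. Removing $s_1$ is symmetric. Both orders therefore increase reliance by a factor of at least $1/(4\varepsilon)$.

## 5 Related work and discussion

**Multiple spurious features.** Khani and Liang (2021) derive the equations for $\hat w$ and give an example in which one removal raises another weight. Li et al. (2023) study the effect empirically. Alavi (2026) determines when it occurs in a stylized classification model, and which shortcuts must be covered there. To our knowledge, the best achievable robustness along a removal order has not been studied.

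**Subset selection.** The argument of Leamer (1975) shows that a step of backward elimination at most doubles each coefficient. This gives an order with factor $2^{k-1}$, which is sharp for that rule by Proposition 2(c). Forward selection by the orthogonal greedy algorithm can produce unbounded $\ell_1$ norms (Siegel and Xu, 2022).

Maximum-volume selection (Gu and Eisenstat, 1996) gives, for each size, a set $A$ with factor $|A|$, but these sets need not be nested. The closest result on nested choices is by Shah and Urschel (2026). They couple volume samples of all sizes to show that every invertible matrix has a row order with polynomial growth in Gaussian elimination. Proposition 1 concerns one given target vector and removes the dependence on $k$ entirely. By Proposition 2(d), methods based only on volumes of the features cannot do this.

**Techniques.** Moving a fractional vector until coordinates reach a boundary is the method of Beck and Fiala (1981), and of Grinberg and Sevast'yanov (1980) for the Steinitz lemma. Pesenti and Vladu (2023) guide such walks by the Hessian of a regularizer. Chen, Xu and Ye (2010) use second-order conditions for concave penalties to constrain the support of a solution. We combine these ideas with a penalty that is recentered at each scale and a step that prevents growth of the $\ell_1$ norm.

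The example for Proposition 2(b) is a loaded tetrahedron that can rest on only one face. Such tetrahedra go back to Conway (see Almádi, Dawson and Domokos, 2025). Part (d) adapts the classical Hadamard-matrix bound for projections (Sobczyk, 1941).

## 6 Conclusion

A partial removal of spurious features can make a minimum-norm model arbitrarily less robust. For least squares, a suitable order limits the damage to a constant factor for all groups at once. This order must use the labels, and the two natural greedy rules can miss it badly. We have not determined the best constant in Proposition 1: our results place it above 1 and at most 24.

## A Missing proofs

### A.1 Proof of Proposition 1

The case $\hat w=0$ is trivial. Otherwise, replace each coordinate $w_i$ by $\pm r_iw_i/V([k])$. This preserves coordinate subspaces and replaces $H$ by another positive definite matrix. We may therefore assume that $\hat w\ge0$, $\|\hat w\|_1=1$ and $V(A)=\|P_A\hat w\|_1$.

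For $x\ge0$, define

$$
\bar x_i=x_i+\frac1{100k},\qquad Q_x(v)=\sum_i\frac{v_i^2}{\bar x_i}.
$$

Call $u$ **$\tau$-stable** if $u\ge0$, $\|u\|_1\le1$, and

$$
\|v\|_H^2\ge\tau\,Q_u(v)\qquad\text{whenever }\operatorname{supp}v\subseteq\operatorname{supp}u.
$$

For such $u$ and $v$, Cauchy–Schwarz gives

$$
\|v\|_1^2\le Q_u(v)\sum_i\bar u_i\le\frac{1.01}{\tau}\|v\|_H^2. \tag{3}
$$

**Lemma 1.** *If $u$ is $\tau$-stable with $\tau>0$, there is a $4\tau$-stable $x$ with $\operatorname{supp}x\subseteq\operatorname{supp}u$ and $\|x-u\|_H\le11.2\sqrt\tau$.*

*Proof.* Let $\delta=5.6\sqrt\tau$. If $\|u\|_H\le\delta$, take $x=0$. Assume otherwise, and let

$$
\mathcal C=\{x\ge0:\operatorname{supp}x\subseteq\operatorname{supp}u\}.
$$

**Step 1: the lasso step.** Let $x^0$ minimize $\mathbf 1^\top x$ over $x\in\mathcal C$ subject to $\|x-u\|_H^2\le\delta^2$. The point $u$ satisfies this constraint strictly. So there is a Lagrange multiplier $\lambda\ge0$ such that $x^0$ minimizes $\mathbf 1^\top x+\lambda\|x-u\|_H^2$ over $\mathcal C$.

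If $\lambda=0$, then $x^0=0$, which is infeasible. Hence $\lambda>0$, and complementary slackness gives $\|x^0-u\|_H=\delta$. Define

$$
G(x)=\|x-u\|_H^2+\lambda^{-1}\mathbf 1^\top(x-u).
$$

Since $x^0$ minimizes this quadratic over the convex set $\mathcal C$,

$$
G(x)\ge G(x^0)+\|x-x^0\|_H^2\qquad(x\in\mathcal C).
$$

Taking $x=u$ shows that $G(x^0)\le-\delta^2$. Any $x\in\mathcal C$ with $G(x)\le G(x^0)+\delta^2$ therefore has $G(x)\le0$ and $\|x-x^0\|_H\le\delta$. It follows that

$$
x\in\mathcal C,\ \ G(x)\le G(x^0)+\delta^2
\quad\Longrightarrow\quad
\|x\|_1\le\|u\|_1,\ \ \|x-u\|_H\le2\delta. \tag{4}
$$

**Step 2: the potential.** For $t>0$, let

$$
\phi(t)=\begin{cases}t\ln(16/t)+t^2/32,&t\le16,\\ 8,&t\ge16.\end{cases}
$$

This function is nonnegative, nondecreasing, concave and twice continuously differentiable. Its second derivative is

$$
\phi''(t)=\min\left\{0,\tfrac1{16}-\tfrac1t\right\}\le\tfrac1{16}-\tfrac1t. \tag{5}
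$$

Set

$$
\Psi(x)=11\tau\sum_i\bar u_i\,\phi(\bar x_i/\bar u_i),\qquad F=G+\Psi.
$$

We have $\sum_i\bar x^0_i\le\sum_i\bar u_i\le1.01$ and $\phi(1)<2.81$. Jensen's inequality and monotonicity of $\phi$ give

$$
\Psi(x^0)\le11\cdot1.01\cdot2.81\,\tau<31.36\,\tau=\delta^2.
$$

Since $\Psi\ge0$, the conclusions of (4) hold for every $x\in\mathcal C$ with $F(x)\le F(x^0)$. Moreover, $F\ge G(x^0)\ge F(x^0)-\delta^2$ on $\mathcal C$.

**Step 3: the walk.** Start at $x=x^0$. Suppose that the current point $x\in\mathcal C$ has $F(x)\le F(x^0)$ and is not $4\tau$-stable. By (4), $\|x\|_1\le1$. So some $v$ supported in $\operatorname{supp}x$ satisfies $\|v\|_H^2<4\tau Q_x(v)$.

Scale $v$ so that $Q_x(v)=\eta:=10^{-6}/k$, and choose its sign so that $\nabla F(x)^\top v\le0$. Then $v_i^2\le\eta\bar x_i\le10^{-4}\bar x_i^2$. Thus $0<\bar x_i+hv_i\le1.01\,\bar x_i$ for all $h\in[0,1]$.

Using (5) and then the $\tau$-stability of $u$,

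$$
\begin{aligned}
\frac{d^2}{dh^2}F(x+hv)
&\le2\|v\|_H^2+\frac{11}{16}\tau Q_u(v)-\frac{11}{1.01}\tau Q_x(v)\\
&\le\left(2+\frac{11}{16}\right)\|v\|_H^2-10.89\,\tau\eta\\
&\le(10.75-10.89)\,\tau\eta\ \le\ -\frac{\tau\eta}{10}.
\end{aligned}
$$

Hence $F(x+hv)\le F(x)-h^2\tau\eta/20$ on $[0,1]$.

Move to $x+hv$ for the largest $h\le1$ that keeps this vector nonnegative. The support does not grow and $F$ does not increase. If $h<1$, the support shrinks. If $h=1$, then $F$ falls by at least $\tau\eta/20$.

The walk therefore stops after at most $k+20\delta^2/(\tau\eta)=O(k)$ steps. Its final point is $4\tau$-stable, and (4) gives the distance bound. ∎

**Building an order.** The vector $u^0=\hat w$ is $\tau_0$-stable for $\tau_0=\lambda_{\min}(H)/(100k)$. Let $\tau_t=4^t\tau_0$. Repeated use of Lemma 1 gives $\tau_t$-stable vectors $u^t$ with nested supports and

$$
\|u^{t+1}-\hat w\|_H\le11.2\sum_{j\le t}\sqrt{\tau_j}\le22.4\sqrt{\tau_t}. \tag{6}
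$$

If $i\in\operatorname{supp}u^t$, then (3) with $v=e_i$ gives $\tau_t\le1.01H_{ii}$. So $u^t=0$ once $4^t>101k\kappa$.

Refine the chain $[k]\supseteq\operatorname{supp}u^0\supseteq\operatorname{supp}u^1\supseteq\dots\supseteq\emptyset$ to a removal order in any way, and let $A$ be one of its sets. If $A\supseteq\operatorname{supp}\hat w$, then $P_A\hat w=\hat w$. Otherwise, $\operatorname{supp}u^{t+1}\subseteq A\subseteq\operatorname{supp}u^t$ for some $t$.

In the latter case, the vector

$$
P_A\hat w-u^{t+1}=P_A(\hat w-u^{t+1})
$$

is supported in $\operatorname{supp}u^t$. By (6), its $H$-norm is at most $22.4\sqrt{\tau_t}$. Applying (3),

$$
\|P_A\hat w\|_1\le\|u^{t+1}\|_1+22.4\sqrt{1.01}<24.
$$

We have thus found an order with $V(A_j)\le24V(A_0)$ for all $j$.

**Comparing all pairs of steps.** We use induction on $k$. In the order just constructed, let $m\ge1$ be the first index with $V(A_m)\le V(A_0)$. It exists because $V(\emptyset)=0$.

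For $B\subseteq A_m$ we have $P_B\hat w=P_Bw^{A_m}$. The induction hypothesis therefore applies to the vector $w^{A_m}$ on the coordinates $A_m$. Keep $A_0,\dots,A_m$, and continue with the order that it provides.

Every set in the resulting order has $V\le24V(A_0)$. For $i<m$ we have $V(A_i)\ge V(A_0)$, so the claim holds for these $i$. For $i\ge m$ it holds by induction. ∎

### A.2 Proofs of the corollaries

*Proof of Corollary 1.* Let $\Pi$ be the orthogonal projection onto the row space of $Z$. Then $\theta^A=\Pi(\theta^\star-\sum_iw_i^A\beta_i)$ and $|z^\top\Pi\beta_i|\le r_i$. Hence $|z^\top(\theta^A-\theta^B)|\le V(A)+V(B)$, and (1) gives

$$
\ell_B(z)\le\ell_A(z)+2V(B).
$$

For $A=A_i$ and $B=A_j$, we have $2V(B)\le48V(A)\le48\,\ell_A(z)$. Squaring and taking expectations gives the bound for groups. ∎

*Proof of Corollary 2.* Apply Proposition 1 with unit radii, and use $\|v\|_p\le\|v\|_1\le k^{1-1/p}\|v\|_p$.

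For the second statement, first remove the features with $\hat w_i=0$, which changes no weight. Then apply Proposition 1 with radii $1/|\hat w_i|$, for which the initial reliance is at most $k$.

For sharpness, take $H=I+L\mathbf 1\mathbf 1^\top$ and $\hat w=\mathbf 1$. By Lemma 2 below, these weights arise from a dataset. In every order, the last remaining feature has weight $(1+Lk)/(1+L)$, which tends to $k$ as $L\to\infty$. ∎

### A.3 Proof of Proposition 2

We first show that it suffices to specify $H$, $\hat w$ and $r$.

**Lemma 2.** *Any positive definite $H$, vector $\hat w$ and positive radii $r$ arise from a dataset, up to positive scalar multiples of $H$ and $r$. Only the target depends on $\hat w$. For one group, $\operatorname{RobustError}(A)=V(A)^2$ for all $A$.*

*Proof.* Scale $H$ so that $H\succ I$, and let $T=(H-I)^{1/2}$. Take $\gamma=1$, $n=k$, $d=k+1$ and

$$
Z=[I\ \ 0],\qquad\beta_i=(Te_i,\ t_i),\qquad\theta^\star=(T^{-1}H\hat w,\ 0).
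$$

Choose the scalars $t_i$ so that the norms $\|\beta_i\|_2$ are proportional to $r_i$. Then $S=T$, and (2) returns $H$ and $\hat w$. At the test point $z=e_d$, both $y$ and $z^\top\theta^A$ vanish, so $\ell_A(z)=V(A)$. ∎

Write $N=H^{-1}$, and let $R=[k]\setminus A$ be the removed set. Minimizing $\|w-\hat w\|_H$ subject to $w_R=0$ gives

$$
w^A=\hat w-N_{\cdot R}N_{RR}^{-1}\hat w_R. \tag{7}
$$

**Part (a).** Take $\hat w=\mathbf 1$, unit radii, and $N=D(I+\mathbf 1\mathbf 1^\top)D$. Here $D=\operatorname{diag}(L^{-1},\dots,L^{-k})$ and $L>k(Ck+1)$. For $i\in A$, (7) becomes

$$
w_i^A=1-\frac1{|R|+1}\sum_{j\in R}L^{j-i}.
$$

If $R$ is an initial segment of $[k]$, all weights lie in $[0,1]$, so $V(A)\le V([k])$. Otherwise, some $i\in A$ is smaller than some $j\in R$. Then $|w_i^A|\ge L/k-1>Ck=C\,V([k])$.

**Part (b).** Consider

$$
b_1=(6,-2,2),\quad b_2=(1,2,0),\quad b_3=(-1,2,0),\quad b_4=(-6,-2,-2).
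$$

These vectors span $\mathbb R^3$ and sum to zero, so any three are independent. Their Gram matrix is

$$
N_0=\begin{pmatrix}44&2&-10&-36\\2&5&3&-10\\-10&3&5&2\\-36&-10&2&44\end{pmatrix}.
$$

Let $\hat w=(1,5,10,440)$ and $r=(19,20,20,20)$. Formula (7) with $N_0$ gives the following values.

| Removed | Weights | $V$ |
|---|---|---|
| none | $(1,\,5,\,10,\,440)$ | 9119 |
| 1 | $(0,\ 5-\frac1{22},\ 10+\frac5{22},\ 440+\frac{18}{22})$ | 9120 |
| 2 | $(-1,\,0,\,7,\,450)$ | 9159 |
| 3 | $(21,\,-1,\,0,\,436)$ | 9139 |
| 4 | $(361,\,105,\,-10,\,0)$ | 9159 |

All four increases persist for $N=N_0+\varepsilon I$ with small $\varepsilon>0$. Lemma 2 supplies the dataset and the group.

**Part (c).** Suppose that $\hat w=\mathbf 1$ and $N$ is the Gram matrix of vectors $a_i$. Let $x_R$ be the shortest solution of $\langle a_i,x\rangle=1$ for $i\in R$. Then (7) gives

$$
w_i^A=1-\langle a_i,x_R\rangle,\qquad\|w^A-\hat w\|_H^2=\|x_R\|_2^2. \tag{8}
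$$

Backward elimination scores a candidate by $\|x_R\|_2^2$, and the greedy rule scores it by $V(A)$.

A *gadget* consists of vectors $a_1,\dots,a_{q+1}\in\mathbb R^q$, any $q$ of them independent, and positive radii $\rho_i$ that sum to 1. Formula (8) defines its weights and scores for $|R|\le q$. Suppose that one of the two rules removes $1,\dots,q$ in turn, without ties, and leaves weight $c\ne0$ on the last feature. Call $g=\rho_{q+1}|c|$ the *gain*.

We claim that for each $t$ there is an instance with $qt+1$ linearly independent vectors on which the rule, without ties, ends at a single feature with $V=g^tV([k])$.

For $t=0$, use one feature. Given the instance $(a_i',r_i')$ for $t$, normalized so that $\sum_ir_i'=1$, form the linearly independent vectors

$$
(a_j,0)\ \text{ with radius }\rho_j\quad(j\le q),
\qquad
(a_{q+1},\varepsilon a_i')\ \text{ with radius }\rho_{q+1}r_i'.
$$

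Suppose that $1,\dots,j-1$ have been removed, with $j\le q$. As $\varepsilon\to0$, the score of each candidate tends to its score in the gadget, with every old feature playing the role of $q+1$. For small $\varepsilon$, the rule therefore removes $1,\dots,q$ first.

This fixes the first block of $x_R$. If a set $R'$ of old features is then removed, the second block equals $(c/\varepsilon)x'_{R'}$, where $x'_{R'}$ is the solution in the old instance. The remaining weights are exactly $c$ times the old ones, and both scores are increasing affine functions of the old scores. The rule thus repeats its old choices and ends with $V=\rho_{q+1}|c|g^t=g^{t+1}$. This proves the claim.

For backward elimination, take $q=1$, $a_1=1$, $a_2=-(1-\xi)$ and $\rho=(\xi,1-\xi)$, with $0<\xi<1$. The rule removes feature 1. The gain is $(1-\xi)(2-\xi)$, which tends to 2 as $\xi\to0$.

For the greedy rule, use the example of part (b) with the matrix $N_0$. The rule removes feature 1 first. Since $N_0\mathbf 1=0$, the weights sum to 456 after any set of at most three removals. Once feature 1 is gone, we therefore have $V\ge20\cdot456>9119$.

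Perturb $\hat w$ slightly so that no remaining weight vanishes for any such set. This is possible because, by (7), each remaining weight is a nonzero linear function of $\hat w$. Different removed sets now give different linear functions $r\mapsto V$, so a small perturbation of $r$ eliminates all ties. The strict inequalities above persist.

Set $a_i=b_i/\hat w_i$, take $\rho_i$ proportional to $r_i\hat w_i$, and relabel the features in the order of removal. This is a gadget with $q=3$ and gain $g_0>1$.

**Part (d).** The normalized Sylvester–Hadamard matrix is symmetric and orthogonal, with trace zero and entries $\pm k^{-1/2}$. Perturb its $(-1)$-eigenspace slightly so that it meets every coordinate subspace of dimension $k/2$ only at zero. Let $U$ be the symmetric orthogonal matrix with this $(-1)$-eigenspace. For a small enough perturbation, $|U_{ij}|\le1.2/\sqrt k$.

Put $H_0=I+U$. For $|A|=k/2$, the block $(H_0)_{AA}$ is invertible. Let $P$ be the matrix with rows $(H_0)_{AA}^{-1}(H_0)_{A\cdot}$ on $A$ and zero rows elsewhere. Since $H_0U=H_0$, we have $PU=P$, and so

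$$
\frac k2=\operatorname{tr}P=\operatorname{tr}(PU)\le\frac{1.2}{\sqrt k}\sum_{i,j}|P_{ij}|.
$$

Some column $j$ of $P$ therefore has $\ell_1$ norm at least $\sqrt k/2.4$.

For $H=H_0+\varepsilon I$, the projection $P_A$ tends to $P$ as $\varepsilon\to0$. There are finitely many sets $A$, so for one small $\varepsilon$, each of them has a column with $\|P_Ae_j\|_1\ge\sqrt k/3$. Take equal radii and $\hat w=e_j$. By Lemma 2, only the target depends on $j$. ∎
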